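\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ot}{\widetilde O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{Fast Eigenfunction Transforms for Elliptic Eigenvalue Problems
by Multilevel Subspace Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs a counterpart of the fast Fourier transform for selfadjoint,
uniformly elliptic second order operators with bounded measurable coefficients in
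dimension $d\ge2$, discretized by linear finite elements on a quasi-uniform mesh with
size $h$ and $n$ unknowns. A deterministic algorithm produces a complete orthonormal
basis that diagonalizes the discrete solution operator up to $O(\varepsilon h^2)$ in the
$L^2$ operator norm, which is at most $O(\varepsilon)$ times the discretization error.
For fixed $\varepsilon$ and up to logarithmic factors, the basis is computed in
$n^{3-3/d}$ arithmetic operations, and it is stored and applied at cost $n^{2-2/d}$.
These are the costs of one nested dissection Cholesky factorization and of one solve
with it. In two dimensions the transform therefore takes nearly linear time.
We also compute the first $k$ eigenpairs in factored form, to any prescribed residual,
from polylogarithmically many linear solves. Up to logarithmic factors this takes
$n+k^{3-2/d}$ further operations, and the resulting transform costs $n+k^{2-1/d}$.
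Neither result needs a spectral gap or elliptic regularity.
\end{abstract}

\section{Introduction}
Expansions in the eigenfunctions of an elliptic operator are used throughout structural
dynamics, acoustics, quantum mechanics and geometry processing. For constant
coefficients on a rectangle, the fast Fourier transform passes between $n$ nodal values
and $n$ expansion coefficients in $O(n\log n)$ operations. For general domains and
coefficients one usually computes $k$ eigenvectors explicitly. Their storage, and each
later expansion, then costs $nk$, which is $n^2$ for the whole spectrum.

Multigrid methods compute a few eigenpairs very efficiently. The multilevel correction
scheme of Lin and Xie \cite{LinXie} reduces the task to boundary value problems and small
eigenvalue problems. He, Hong, Xie, Yue and You \cite{HHXYY} explained its convergence
by an algebraic Aubin--Nitsche inequality, and proposed two criteria for the coarse
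space: it should approximate the low eigenvectors, and it should have a sparse
representation. Operator adapted coarse spaces extend this approach to rough
coefficients \cite{MP,XZO}, and multilevel substructuring \cite{BL,GG} targets many low
eigenpairs at moderate accuracy. The iteration of \cite{HHXYY} needs $k$ fine solves
per step, and its error bound depends on an eigenvalue gap. No method that writes down
the eigenvectors can cost less than $nk$.

Factored representations avoid this barrier. Products of plane rotations \cite{RR} and
butterfly factorizations \cite{BPO} have been developed for graphs and surfaces. The best
general bounds known to us come from divide and conquer methods
\cite{Cuppen,GE,VXCB,OuXia}. For a matrix with off-diagonal ranks $r$ they need
$\Ot(r^2n)$ operations for the setup and $\Ot(rn)$ per transform, where $\Ot$ hides
logarithmic factors. On a $d$-dimensional mesh $r\approx n^{1-1/d}$, so these costs are
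$\Ot(n^{3-2/d})$ and $\Ot(n^{2-1/d})$.

We show that a factor $n^{1/d}$ can be removed from both costs if the algebraic error
only has to be a small fraction of the discretization error. The setting is a uniformly
elliptic second order problem on a quasi-uniform mesh in dimension $d\ge2$, and costs
are counted in exact arithmetic. Theorem \ref{thm:main} gives an orthonormal basis of
$n$ vectors that diagonalizes the solution operator up to $O(\varepsilon h^2)$, with setup
cost $\Ot(n^{3-3/d}/\varepsilon)$ and transform cost $\Ot(n^{2-2/d}/\varepsilon)$.
For $d=2$ and fixed $\varepsilon$ the transform is nearly linear. To our knowledge, no
such bound was known for general domains or coefficients. At the low end of the spectrum,
Theorem \ref{thm:low} reaches any prescribed residual for the first $k$ eigenpairs with
$\Ot(1)$ fine solves in total and $\Ot(n+k^{3-2/d})$ other operations.

The main theorem rests on a count. At wavelength $H$, a cube of side $R\ge H$ interacts
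with its exterior through about $(R/H)^{d-1}$ channels. At the same wavelength, the
tolerance $\varepsilon h^2$ distinguishes only about $(H/h)^2/\varepsilon$ eigenvalues of the
solution operator. For each such value it suffices to keep one vector per channel, and
all other vectors can be locked permanently. The cost is the squared number of channels
times the number of values, which is at most $(R/h)^{2d-2}/\varepsilon$ for every $H$.
Locking by rounding goes back to the Weyl--von Neumann theorem \cite[Chapter X]{Kato}
and to relaxed deflation \cite{GWMG}. The new points are that the wavelength dependent
channel count survives the errors of all earlier levels, and that the updates can be
ordered to exploit it.

The paper is arranged as follows. Section 2 states the assumptions. Section 3 decomposes
the solution operator into local pieces. Section 4 presents and analyzes the projection
method with locking. The whole spectrum and the first $k$ eigenpairs are treated in
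Sections 5 and 6, and Section 7 contains concluding remarks.

\section{Eigenvalue problem and coarse spaces}
Let $A,M\in\mathbb R^{n\times n}$ be symmetric positive definite. We consider
\begin{equation}\label{eq:evp}
Au=\lambda Mu,
\end{equation}
with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We write $\|\cdot\|$ for the Euclidean and
spectral norms, $\|v\|_A^2=v^TAv$ and $\|v\|_M^2=v^TMv$.

Fix $d\ge2$, $h=2^{-L}$ with $L\ge1$, and $\cD=\{h,2h,4h,\dots,1\}$. Each index $i$ carries
a point $x_i\in[0,1)^d$, and distances are taken in the maximum norm. For $H\in\cD$, let
$\cQ_H$ be the partition of $[0,1)^d$ into half-open cubes of side $H$. The diagonal
projection onto the indices with $x_i\in Q$ is denoted by $\chi_Q$. A matrix $B$ has
\emph{reach} $s$ if $B_{ij}=0$ whenever $|x_i-x_j|>s$.

We use the following assumptions, with a known constant $C_0\ge1$.
\begin{itemize}
\item[(A1)] Each cube of $\cQ_h$ carries at most $C_0$ indices, and $n\ge h^{-d}/C_0$.
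The matrices $A$ and $M$ have reach $h$, and
\[
C_0^{-1}I\preceq M\preceq I,\qquad C_0^{-1}I\preceq A\preceq C_0h^{-2}I.
\]
\item[(A2)] For each $H\in\cD$ we are given a matrix $\Phi_H$ with orthonormal columns,
each supported in one cube of $\cQ_H$ and at most $C_0$ per cube, such that
$\cR_H=\Phi_H\Phi_H^T$ satisfies
\begin{equation}\label{eq:wap}
\|v-\cR_Hv\|\le C_0H\|v\|_A,\qquad v\in\mathbb R^n.
\end{equation}
\item[(A3)] $\lambda_k\le C_0k^{2/d}$ for $1\le k\le n$.
\end{itemize}
Assumption (A2) is a weak form of the two criteria in \cite{HHXYY}, and (A3) is needed
only in Section 6. The letters $c,C$ denote positive constants that depend only on $d$
and $C_0$, or on the data listed in the next proposition.

\begin{proposition}\label{prop:fem}
Let $\Omega\subset(0,1)^d$ be a polyhedral domain. Let the symmetric matrix field $a$ and
the function $\rho$ be measurable, bounded and uniformly positive. Discretize
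\[
-\nabla\cdot(a\nabla u)=\lambda\rho u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega
\]
by linear elements on a shape-regular simplicial mesh with element diameters in $[ch,h]$.
After a common scaling, the stiffness and mass matrices satisfy {\rm(A1)--(A3)}, with $C_0$
depending only on $\Omega$, the bounds on $a$ and $\rho$, and the mesh constants.
\end{proposition}
\begin{proof}
Take the interior nodes as the $x_i$ and multiply both matrices by $ch^{-d}$. Then (A1)
follows from norm equivalence on the elements and the inverse and Friedrichs inequalities.
Let the columns of $\Phi_H$ be the normalized indicator vectors of the nonempty cubes.
Extend a finite element function $v$ by zero, and let $\bar v$ be its mean over the
concentric cube $3Q$. The Poincar\'e inequality gives
\[
h^d\sum_{x_i\in Q}|v(x_i)-\bar v|^2\le C\|v-\bar v\|_{L^2(3Q)}^2
\le CH^2\|\nabla v\|_{L^2(3Q)}^2 .
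\]
Summing over $Q\in\cQ_H$ proves (A2). For $k\le cn$, (A3) follows from the min-max
principle and the interpolants of $k$ separated bump functions of width $ck^{-1/d}$.
For larger $k$ it follows from $\lambda_n\le Ch^{-2}$.
\end{proof}

\begin{remark}\label{rem:surface}
The assumptions also hold with $d=2$ for $-\nabla\cdot(a\nabla u)+u=\lambda\rho u$ on
quasi-uniform, shape-regular refinements of a fixed closed triangulated surface. Obtain
the $x_i$ from an affine map into the unit square that is injective on each original face.
Assign every node to one face containing it, and use one indicator vector for each pair
of a face and a cube. The proof is unchanged, since the preimage of $3Q$ in a face is
convex and has diameter $O(H)$.
\end{remark}

We count arithmetic operations, comparisons and square roots on real numbers.
The notation $\Ot$ hides a fixed power of $\log(2n/(\varepsilon\delta))$, where $\varepsilon$ and
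$\delta$ are the tolerances that occur in the statement. To \emph{apply $U$ with accuracy
$\delta$} means to compute $Uv$, or $U^Tv$, with error at most $\delta\|v\|$. If a positive
definite matrix has its spectrum in $[c,C]$, the binomial series approximates its
powers $\pm1/2$ within $\delta$ by polynomials of degree $O(\log(1/\delta))$.

The next lemma is the building block of fast divide and conquer methods
\cite{Cuppen,GE}. We include a proof of the form that we need.

\begin{lemma}\label{lem:rankone}
Let $D\in\mathbb R^{N\times N}$ be diagonal, $\beta\ge\max\{1,\|D\|+\|z\|^2\}$ and
$0<\delta\le1/2$. In $N\log^{O(1)}(N\beta/\delta)$ operations one can compute a diagonal
$\Theta$ and $O(N)$ numbers describing an orthogonal $U$ such that
$\|D\pm zz^T-U\Theta U^T\|\le\delta$. The matrix $U$ can be applied with accuracy $\delta$ at the
same cost.
\end{lemma}
\begin{proof}
It suffices to treat the plus sign. Put $s=c\delta/(N\beta)$. After a perturbation of norm
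at most $\delta/2$, the entries $d_i$ of $D$ are $s$-separated and $|z_i|\ge s$. Let $U$ be
the exact eigenvector matrix of the perturbed problem. The eigenvalues $\theta_j$ interlace
the $d_i$ and are the zeros of
\[
f(x)=1+\sum_i\frac{z_i^2}{d_i-x},
\]
and column $j$ of $U$ is the normalization of $(z_i/(d_i-\theta_j))_i$. If
$|\theta_j-d_i|\le s/2$, then $f(\theta_j)=0$ gives $s^2/|\theta_j-d_i|\le1+2\|z\|^2/s$. Thus every
zero has distance at least $cs^3/\beta$ from the poles. Also $f'\ge cs^2/\beta^2$ on the
intervals containing the zeros. Simultaneous bisection therefore finds all zeros, to any
fixed power of $s$, in logarithmically many rounds, and needs values of $f$ only to a fixed
power of $s$. Each round, the normalization, and each product with $U$ or $U^T$ is a
summation with kernel $(x-y)^{-1}$ or $(x-y)^{-2}$ between $N$ sources and $N$ targets on a
line. The fast multipole method \cite{GR} performs it at the stated cost, because the
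separation from the poles bounds the depth of its tree by $O(\log(1/s))$.
\end{proof}

\section{Multilevel decomposition of the solution operator}
In this section we turn (A1) and (A2) into the only property of the solution operator
that the algorithm will use.

\begin{definition}\label{def:ml}
Let $\kappa\ge1$, and let each cube of $\cQ_h$ carry at most $\kappa$ indices. A matrix $T$ is
\emph{$\kappa$-multilevel} if it is given in the form
\[
T=\sum_{H\in\cD}T_H,\qquad T_H=X_HC_HX_H^T,
\]
where $T_H$ is symmetric with reach $\kappa H$ and $\|T_H\|\le\kappa H^2$, and $X_H$ has
orthonormal columns, each supported in one cube of $\cQ_H$ and at most $\kappa$ per cube.
\end{definition}

Decompositions of this kind are known from the theory of gamblets \cite{Owhadi}. We give a
short derivation, which uses a penalty term as in \cite{CEL} and the exponential weights of
\cite{CT}. Set $A_H=A+H^{-2}\cR_H$. By \eqref{eq:wap},
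\begin{equation}\label{eq:coercive}
\|v\|^2=\|\cR_Hv\|^2+\|v-\cR_Hv\|^2\le C_0^2H^2\,v^TA_Hv.
\end{equation}

\begin{lemma}\label{lem:decay}
Assume {\rm(A1)} and {\rm(A2)}. Let $H\in\cD$, and let $B=A_H$, or $B=A+\sigma M$ with
$c\le\sigma H^2\le C$. There is a constant $c_1\in(0,1]$ such that, for every $y\in[0,1)^d$,
\[
\|WB^{-1}W^{-1}\|\le CH^2,\qquad W={\rm diag}\big(\exp(c_1|x_i-y|/H)\big).
\]
\end{lemma}
\begin{proof}
In both cases $B\succeq cH^{-2}I$ and $B$ has reach $H$. By symmetry,
\[
v^TWBW^{-1}v=\sum_{i,j}B_{ij}v_iv_j\cosh\big(c_1(|x_i-y|-|x_j-y|)/H\big).
\]
When $B_{ij}\ne0$, the hyperbolic cosine exceeds $1$ by at most $c_1^2|x_i-x_j|^2/H^2$.
The matrix with entries $|B_{ij}|\,|x_i-x_j|^2$ has norm at most $C$. Indeed, $A$ and
$\sigma M$ contribute boundedly many bounded entries per row, and $H^{-2}\cR_H$ contributes
diagonal blocks of Frobenius norm at most $\sqrt{C_0}$. Hence
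$v^TWBW^{-1}v\ge(c-Cc_1^2)H^{-2}\|v\|^2$, and it suffices to take $c_1$ small.
\end{proof}

Such a bound allows many localized vectors to be computed at once, by probing
(cf.\ \cite{SO}). Suppose that $\|WFW^{-1}\|\le\Gamma$ for all $y$, where $\Gamma\ge1$.
For a column $\phi$ of $\Phi_H$, the part of $F\phi$ at distance more than
$CH\log(\Gamma n/\delta)$ from its cube has norm at most $\delta/n$. Divide the columns into
$O(\log^d(\Gamma n/\delta))$ groups in which these neighborhoods are disjoint. Apply $F$ to the
sum of each group and restrict the result to the neighborhoods. This gives a locally
supported approximation of every $F\phi$ with error at most $\delta$.

\begin{theorem}\label{thm:decomp}
Assume {\rm(A1)} and {\rm(A2)}, and let $0<\delta\le h^2$. In $\Ot(h^{-d-1})$ operations one can
compute a $\kappa$-multilevel matrix $T$ with $\kappa=\Ot(1)$ and
\[
\|M^{1/2}A^{-1}M^{1/2}-T\|\le\delta .
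\]
\end{theorem}
\begin{proof}
Put $\cR_2=0$ and $A_2=A$. Then $A^{-1}=A_h^{-1}+\sum_{H\in\cD}(A_{2H}^{-1}-A_H^{-1})$, and
\begin{equation}\label{eq:piece}
A_{2H}^{-1}-A_H^{-1}=A_{2H}^{-1}\big(H^{-2}\cR_H-(2H)^{-2}\cR_{2H}\big)A_H^{-1}.
\end{equation}
The left side has norm at most $CH^2$ by \eqref{eq:coercive} and (A1). The right side is
a combination of the outer products $(A_{2H}^{-1}\phi)(A_H^{-1}\phi)^T$, where $\phi$ is a column
of $\Phi_H$ or, if $H<1$, of $\Phi_{2H}$. By Lemma \ref{lem:decay}, both factors decay
exponentially on the scale $H$; for $H=1$ no decay is needed. The term
$A_h^{-1}=\sum_i(A_h^{-1}e_i)e_i^T$ has the same form, and we add it to the piece with $H=h$.

Replace each factor by its approximation from probing, multiply it by a polynomial
approximation of $M^{1/2}$, and let $T_H$ be the symmetric part of the resulting sum. With
internal tolerances equal to a sufficiently high fixed power of $\delta$, the errors of the
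pieces add up to at most $\delta$. Thus $\|T_H\|\le CH^2$, and $T_H$ has reach $\Ot(H)$. Each cube
of $\cQ_H$ meets the supports of $\Ot(1)$ factors. Orthonormalizing their restrictions to the
cubes gives $X_H$ and $C_H$ in $\Ot(n)$ operations. Probing needs $\Ot(1)$ solves with the
matrices $A_H$. Their condition numbers are $O(h^{-2})$, so each solve costs $\Ot(n/h)$ by
Chebyshev iteration.
\end{proof}

\section{Subspace projection method with locking}
In this section $T$ is any $\kappa$-multilevel matrix, $0<\varepsilon\le1$, and $\Ot$ also hides
fixed powers of $\kappa$ and $L$. For $R\in\cD$ write
\[
[B]_R=\sum_{Q\in\cQ_R}\chi_QB\chi_Q .
\]
We approximately diagonalize $[T]_h,[T]_{2h},\dots,[T]_1=T$ in turn. The parameters are
\begin{equation}\label{eq:param}
\nu=\varepsilon h^2,\quad \tau=\frac{\nu}{3(L+1)},\quad K=36\kappa(L+1)^3,\quad
q=1+\Big\lceil\log_2\frac K\nu\Big\rceil .
\end{equation}

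For $Q\in\cQ_R$ and $H\in\cD$, the \emph{test vectors} of $(Q,H)$ are the vectors $\chi_Q\xi$,
where $\xi$ is a column of some $X_{H'}$ with $H'\ge H$ whose cube lies within distance
$q\kappa H'$ of $\partial Q$. Let $\cY_{Q,H}$ be their span. Counting the cubes near $\partial Q$
shows that there are $\Ot(r_H)$ test vectors, where
\[
r_H=\max\{1,R/H\}^{d-1}.
\]

The algorithm maintains an orthonormal basis $v_1,\dots,v_n$, stored as a product of
orthogonal factors, and real values $\theta_1,\dots,\theta_n$. They define
$S=\sum_i\theta_iv_iv_i^T$. Every vector is \emph{active} or \emph{locked}, and a locked vector
and its value never change. At the start of round $R$, each $v_i$ is supported in one cube
of $\cQ_R$.

\begin{algorithm}\label{alg:main} {\bf Multilevel projection with locking}\\
Start from the coordinate vectors, all active and with value $0$. Add each block of $[T]_h$
to $S$ as $O(\kappa^2)$ symmetric rank-one terms, using Lemma \ref{lem:rankone}.
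For $R=h,2h,\dots,1/2$, do the following four steps.
\begin{enumerate}
\item Round the active values to the nearest multiples of $\tau$. Assign an active vector
to \emph{band} $h$ if $|\theta_i|<4Kh^2$, and to band $H>h$ if $KH^2\le|\theta_i|<4KH^2$.
With sums over band $H$, put
\[
Z_H=\sum v_iv_i^T,\qquad J_H=\sum\theta_i^{-1}v_iv_i^T\ \ (H>h),\qquad J_h=0 .
\]
\item For $Q\in\cQ_R$ and $H\in\cD$, compute an orthonormal basis of
\[
\cG_{Q,H}=Z_H\cY_{Q,H}+J_H\cY_{Q,H}+\dots+J_H^{q-1}\cY_{Q,H}.
\]
Let $\Pi_H$ be the orthogonal projection onto $\bigoplus_Q\cG_{Q,H}$, and $\Pi=\sum_H\Pi_H$.
\item For each $Q$ and each value $\theta$ in band $H$, project $\cG_{Q,H}$ onto the span of the
active vectors in $Q$ with value $\theta$. By a Householder QR factorization, change the basis
of this span so that the projection lies in the span of at most $\dim\cG_{Q,H}$ basis
vectors. Lock the other vectors.
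\item Put $G=[T]_{2R}-[T]_R$. Replace $S$ by $S+\Pi G\Pi$, and diagonalize it on the active
vectors of each cube of $\cQ_{2R}$ as described below.
\end{enumerate}
The output is $V=[v_1,\dots,v_n]$ and $\Theta={\rm diag}(\theta_i)$.
\end{algorithm}

Step 3 does not change $S$. The vectors that it locks are orthogonal to all $\cG_{Q,H}$, so
these spaces remain within the span of the active vectors.

The order of the updates in Step 4 matters for the cost. Let $\Pi_{<H}=\sum_{H'<H}\Pi_{H'}$
and $\Pi_{\le H}=\Pi_{<H}+\Pi_H$. Then $\Pi G\Pi=\sum_HG_H$, where
\begin{align}
G_H&=\Pi_{\le H}G\Pi_{\le H}-\Pi_{<H}G\Pi_{<H}\nonumber\\
&=\frac12\sum_y\big((y+b_y)(y+b_y)^T-(y-b_y)(y-b_y)^T\big).\label{eq:hook}
\end{align}
Here $y$ runs through the orthonormal bases of the $\cG_{Q,H}$, and
$b_y=(\Pi_{<H}+\frac12\Pi_H)Gy$. Fix a cube of $\cQ_{2R}$, and let $\mathcal Z_{\le H}$ be the span
of its vectors in the bands $H'\le H$ that are active after Step 3. In this cube
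\eqref{eq:hook} has $\Ot(r_H)$ terms, and their vectors $y\pm b_y$ lie in $\mathcal Z_{\le H}$.
We add the terms one at a time, \emph{in increasing order of $H$}. Since the spaces
$\mathcal Z_{\le H}$ are nested, a term of $G_H$ requires Lemma \ref{lem:rankone} only on
$\mathcal Z_{\le H}$.

Until the last part of the proof of Theorem \ref{thm:engine}, we treat the operations of
Lemma \ref{lem:rankone} as exact. The key estimate says that an active direction outside
the range of $\Pi$ is almost decoupled from all later updates. The bound is much smaller
than the error $\nu$ allowed in $S$, and this prevents errors from being amplified between
rounds.

\begin{lemma}\label{lem:decouple}
Suppose that $\|S-[T]_R\|\le\nu$ after Step 1 of round $R$, and put $Z=\sum_HZ_H$. Then every
active vector belongs to a band $H\in\cD$, and for all $R'\in\cD$ with $R'\ge R$,
\begin{equation}\label{eq:decouple}
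\big\|(Z-\Pi)([T]_{R'}-[T]_R)\big\|\le\frac{3L\kappa}{K}\,\nu .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\|S\|\le4\kappa/3+\nu<4K$. Fix $H$ and split $T=T^-+T^+$, where
$T^-=\sum_{H'<H}T_{H'}$. Then $T^-$ has reach $\kappa H$ and $\|T^-\|\le\kappa H^2/3$. Put
$\cY=\bigoplus_Q\cY_{Q,H}$. Let $\chi_j$ be the diagonal projection onto the indices within
distance $j\kappa H$ of the boundary of their cube in $\cQ_R$. We use two facts.

(i) \emph{The columns of $[T^+]_{R'}-[T^+]_R$, and of $[T^+]_R\chi_j$ for $1\le j<q$, lie in $\cY$.}
To see this, let $H'\ge H$ and $Q\in\cQ_R$, and expand
$\chi_QT_{H'}=\sum_{Q'\in\cQ_{H'}}\chi_Q\chi_{Q'}T_{H'}$. The columns of the term $Q'$ are combinations
of the vectors $\chi_Q\xi$, with $\xi$ a column of $X_{H'}$ supported in $Q'$. This term contributes
to the first matrix only if $Q'$ is within $\kappa H'$ of $\partial Q$. It contributes to the second
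only if $Q'$ is within $\kappa H'+j\kappa H\le q\kappa H'$ of $\partial Q$. In both cases the $\chi_Q\xi$
are test vectors.

(ii) \emph{By the reach of $T^-$,}
\[
[T^-]_{R'}-[T^-]_R=\chi_1([T^-]_{R'}-[T^-]_R),\qquad [T^-]_R\chi_j=\chi_{j+1}[T^-]_R\chi_j .
\]

Let $P=Z_H-\Pi_H$ and $J=J_H$. Then $P$ is an orthogonal projection with $PZ_H=P$, and
Step 2 gives $PJ^j\cY=0$ for $0\le j<q$. If $H=h$, then $T^-=0$, and (i) shows that
$P([T]_{R'}-[T]_R)=0$. Let $H>h$. By (i) and (ii),
\begin{equation}\label{eq:strip}
\|P([T]_{R'}-[T]_R)\|\le\kappa H^2\|P\chi_1\| .
\end{equation}
Define $a_j=(KH^2)^{j-1}\|PJ^{j-1}\chi_j\|$. Since $\|J\|\le(KH^2)^{-1}$, we have $a_j\le1$.
From $JS=Z_H$, (i) and (ii), we obtain for $1\le j<q$
\[
PJ^{j-1}\chi_j=PJ^jS\chi_j=PJ^j\chi_{j+1}[T^-]_R\chi_j+PJ^j(S-[T]_R)\chi_j .
\]
Consequently
\[
a_j\le\frac\kappa K\,a_{j+1}+\frac{\nu}{KH^2}\le\frac12a_{j+1}+\frac{\nu}{KH^2}.
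\]
Iterating and using \eqref{eq:param} gives
\[
\|P\chi_1\|=a_1\le2^{1-q}+\frac{2\nu}{KH^2}\le\frac{3\nu}{KH^2}.
\]
Insert this into \eqref{eq:strip} and sum over the $L$ bands $H>h$.
\end{proof}

\begin{theorem}\label{thm:engine}
Let $T$ be $\kappa$-multilevel, $d\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and
$m=\min\{1/\varepsilon,1/h\}$. Algorithm \ref{alg:main} produces an orthogonal $V$ and a diagonal
$\Theta$ with
\[
\|T-V\Theta V^T\|\le\varepsilon h^2
\]
in $\Ot(h^{3-3d}m)$ operations. The matrix $V$ is stored in $\Ot(h^{2-2d}m)$ numbers and is
applied with accuracy $\delta$ in $\Ot(h^{2-2d}m)$ operations.
\end{theorem}
\begin{proof}
\emph{Error.} We show by induction that $\|S-[T]_R\|\le(3j+1)\tau$ after $j$ rounds, where
$R=2^jh$. This holds for $j=0$. For $j<L$, Step 1 adds at most $\tau$, so the error is still
at most $\nu$ and Lemma \ref{lem:decouple} applies.

The projection $I-\Pi$ is the sum of $Z-\Pi$ and the projections $P_{R''}$ onto the vectors
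locked in the earlier rounds $R''<R$. The range of $P_{R''}$ lies in the range of the
projection $Z-\Pi$ of round $R''$, and
\[
G=([T]_{2R}-[T]_{R''})-([T]_R-[T]_{R''}).
\]
Thus \eqref{eq:decouple} for round $R''$ gives $\|P_{R''}G\|\le6L\kappa\nu/K$. There are at most $L$
projections in the sum, so
\[
\|G-\Pi G\Pi\|\le2\|(I-\Pi)G\|\le\frac{12L^2\kappa}{K}\,\nu\le\tau .
\]
A round therefore adds at most $2\tau$. This leaves $\tau$ per round, and $\tau$ for the
initialization, for inexact operations. The final error is at most $(3L+1)\tau\le\nu$.

\emph{Number of active vectors.} Fix a round $R$ and put $w_R=(R/h)^{2d-2}m$. Let $N_H$ be the
largest number of vectors of band $H$ that remain active in one cube after Step 3.
The band contains at most $8KH^2/\tau+1$ distinct values, and each keeps $\Ot(r_H)$ vectors. So
\begin{equation}\label{eq:count1}
N_H=\Ot\big(r_H(H/h)^2/\varepsilon\big).
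\end{equation}
For $H>h$, the block of $S$ on $Q$ differs from $\sum_{H'\ge H}\chi_QT_{H'}\chi_Q$ by at most
$\kappa H^2+\nu<KH^2$. Hence $N_H$ is at most the rank of this sum, which gives
\begin{equation}\label{eq:count2}
N_H=\Ot\big(\max\{1,R/H\}^d\big).
\end{equation}
For $H=h$, \eqref{eq:count2} follows by counting the indices in $Q$. If $H\le R$, the two
bounds and $2d-2\ge2$ yield
\[
r_HN_H=\Ot\Big((R/H)^{2d-2}\min\{(H/h)^2/\varepsilon,\,1/h\}\Big)=\Ot(w_R).
\]
If $H>R$, then $r_HN_H=\Ot(1)$. Since $r_H$ is nonincreasing in $H$, we conclude that
\begin{equation}\label{eq:balance}
r_H\sum_{H'\le H}N_{H'}=\Ot(w_R),\qquad H\in\cD .
\end{equation}

We also need the number $N_H'$ of vectors of band $H$ in a cube before locking. It is at
most $\kappa$ in the first round. Consider the round after $R$. In a cube of $\cQ_{2R}$, adding
$\Pi_{\le2H}G\Pi_{\le2H}$ does not affect the bands above $2H$, whose values have modulus at least
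$16KH^2$. The remaining part of $\Pi G\Pi$ has rank $\Ot(r_H)$ there. By interlacing of singular
values, at most $2^d\sum_{H'\le2H}N_{H'}+\Ot(r_H)$ active values have modulus below $16KH^2$ after
Step 4. The others cannot enter band $H$ by a change of size $2\tau$. Doubling $H$ or $R$ changes
$r_H$ by a bounded factor, and $r_H^2\le w_R$. Thus \eqref{eq:balance} implies, in every round,
\begin{equation}\label{eq:pre}
r_HN_H'=\Ot(w_R).
\end{equation}

\emph{Storage and application.} In one cube and one band, Step 3 uses $\Ot(r_H)$ reflections
on each of a family of disjoint coordinate sets of total size $N_H'$. For each $H$, Step 4
uses $\Ot(r_H)$ factors from Lemma \ref{lem:rankone}, each of order at most
$2^d\sum_{H'\le H}N_{H'}$. By \eqref{eq:balance} and \eqref{eq:pre}, the factors of round $R$ are
stored and applied at cost $\Ot(w_R)$ per cube. Since $2d-2\ge d$, all factors created so far
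inside a cube of side $R$ together cost
\[
\Ot\Big(\sum_{R''\le R}(R/R'')^dw_{R''}\Big)=\Ot(w_R).
\]
Taking $R=1$ gives the stated bound.

\emph{Setup.} A cube of side $R$ has $\Ot(r_h)$ test vectors and update vectors. Each is
converted between nodal coordinates and the current basis a bounded number of times, at
cost $\Ot(w_R)$. A product with a block of $G$ costs $\Ot((R/h)^d)$ by Definition \ref{def:ml}.
In the current basis $J_H$ is diagonal, and the projections in $b_y$ cost $\Ot(w_R)$. The
QR factorizations in Steps 2 and 3 cost $\Ot(\sum_Hr_H^2N_H')=\Ot(r_hw_R)$. The work per cube is
therefore $\Ot(r_hw_R)=\Ot((R/h)^{3d-3}m)$. Summing over the $R^{-d}$ cubes and over the rounds
gives $\Ot(h^{3-3d}m)$.

\emph{Inexact operations.} Use Lemma \ref{lem:rankone} with a tolerance $\delta'$, and define the
basis by the exact orthogonal factors that it describes. Let $p$ denote quantities bounded
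by a fixed polynomial in $\kappa/\nu$. There are at most $p$ factors, and their application errors
only add because they are orthogonal. Hence each computed test or update vector is within
$p\delta'$ of the intended one. The update vectors still lie exactly in $\mathcal Z_{\le H}$,
because the projections in $b_y$ are carried out in the coordinates of the basis. So the
counts above remain valid, and Step 4 and the initialization commit additional errors of
at most $p\delta'$.

In Lemma \ref{lem:decouple}, $PJ^j$ now annihilates the perturbed test vectors. The
coefficients in fact (i) are entries of $X_{H'}^TT_{H'}$, so the terms discarded by (i) have
norm at most $p\delta'\|J^j\|$. This adds $p\delta'$ to the recursion for $a_j$ and to
\eqref{eq:decouple}. Choosing $\delta'$ with $p\delta'\le\min\{\tau,\delta\}$ keeps all these errors within
the reserve, and changes the costs only by logarithmic factors.
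\end{proof}

\section{Fast transform for the whole spectrum}
We now apply the method to \eqref{eq:evp}. The following theorem is the main result.
It covers the problems of Proposition \ref{prop:fem} and Remark \ref{rem:surface}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)} with $d\ge2$. Let $0<\varepsilon,\delta\le1/2$ and
$m=\min\{1/\varepsilon,n^{1/d}\}$. A deterministic algorithm computes, in $\Ot(n^{3-3/d}m)$
operations, numbers $0<\widetilde\lambda_1\le\dots\le\widetilde\lambda_n$ and a factored matrix
$U=[\widetilde u_1,\dots,\widetilde u_n]$ with $U^TMU=I$, such that
$\widetilde T=U\,{\rm diag}(\widetilde\lambda_i^{-1})\,U^TM$ satisfies
\begin{equation}\label{eq:operator}
\|(A^{-1}M-\widetilde T)g\|_M\le\frac{\varepsilon}{\lambda_n}\|g\|_M,\qquad g\in\mathbb R^n .
\end{equation}
The matrix $U$ is stored in $\Ot(n^{2-2/d}m)$ numbers and is applied with accuracy $\delta$ in
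$\Ot(n^{2-2/d}m)$ operations. The eigenvalue errors satisfy
\begin{equation}\label{eq:values}
|\widetilde\lambda_i-\lambda_i|\le2\varepsilon\frac{\lambda_i^2}{\lambda_n},\qquad1\le i\le n .
\end{equation}
Furthermore, let $(\lambda,u)$ be an eigenpair with $\|u\|_M=1$, let $\gamma>0$, and let $E_\gamma$ be the
$M$-orthogonal projection onto the span of the $\widetilde u_j$ with
$|\widetilde\lambda_j^{-1}-\lambda^{-1}|<\gamma$. Then
\begin{equation}\label{eq:vectors}
\|u-E_\gamma u\|_M\le\frac{\varepsilon}{\gamma\lambda_n},\qquad
\|u-E_\gamma u\|_A\le\frac{\varepsilon}{\gamma\sqrt{\lambda_n}} .
\end{equation}
\end{theorem}
\begin{proof}
By (A1), $\lambda_n\le C_0^2h^{-2}$ and $h^{-d}\le C_0n$. Apply Theorems \ref{thm:decomp} and
\ref{thm:engine}, each with error $\varepsilon h^2/(2C_0^2)$. This gives
\[
\|M^{1/2}A^{-1}M^{1/2}-V\Theta V^T\|\le\varepsilon/\lambda_n .
\]
Sort the $\theta_i$ in decreasing order. Weyl's inequality gives
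$|\theta_i-\lambda_i^{-1}|\le\varepsilon/\lambda_n$, and hence $\theta_i\ge1/(2\lambda_i)$. With
$\widetilde\lambda_i=1/\theta_i$ and $U=M^{-1/2}V$, we obtain \eqref{eq:operator} and \eqref{eq:values}.
The factor $M^{-1/2}$ is applied by a polynomial in $\Ot(n)$ operations. Since $d+1\le3d-3$,
the cost of Theorem \ref{thm:decomp} is within the stated bound. Finally,
\[
\gamma\|u-E_\gamma u\|_M\le\|(\widetilde T-\lambda^{-1})u\|_M=\|(\widetilde T-A^{-1}M)u\|_M\le\varepsilon/\lambda_n ,
\]
and the energy estimate follows from $\|v\|_A\le\sqrt{\lambda_n}\|v\|_M$.
\end{proof}

\begin{remark}
In Proposition \ref{prop:fem}, a single nodal basis function shows that $\lambda_n\ge ch^{-2}$.
So \eqref{eq:values} and \eqref{eq:vectors} have the optimal orders $h^2\lambda_i^2$, $h^2$ and $h$
of linear elements, with an extra factor $\varepsilon$. The $(n+1)$st eigenvalue of the continuous
problem is at most $Cn^{2/d}$. Hence every operator of rank $n$, including the finite element
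solution operator, has distance at least $ch^2$ from the continuous solution operator in the
$L^2$ operator norm. The error \eqref{eq:operator} is therefore at most $C\varepsilon$ times the
discretization error, whatever the regularity. Where neighboring values $\lambda_i^{-1}$ are
closer than $\varepsilon/\lambda_n$, the $\widetilde u_i$ may mix the corresponding eigenvectors.
\end{remark}

\begin{remark}
For fixed $\varepsilon$, the setup and the transform cost $\Ot(n^{3/2})$ and $\Ot(n)$ if $d=2$, and
$\Ot(n^2)$ and $\Ot(n^{4/3})$ if $d=3$. Up to logarithms, these are the classical costs of a
nested dissection factorization and of one solve with it \cite{George}.
\end{remark}

\begin{remark}
After the setup, a function of $\widetilde T$ is applied by two transforms and a diagonal
scaling. For example, let $\mathcal A=M^{-1}A$, let $u(t)=\cos(t\mathcal A^{1/2})g$ solve the
semidiscrete wave equation, and put $\widetilde u(t)=\cos(t\widetilde T^{-1/2})g$. The difference $w$
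solves $\widetilde Tw''+w=(\widetilde T-\mathcal A^{-1})u''$ with zero initial data. Duhamel's formula and
one integration by parts give
\[
\|u(t)-\widetilde u(t)\|_M\le\frac{\varepsilon}{\lambda_n}\big(2\|\mathcal Ag\|_M+t\|\mathcal A^{3/2}g\|_M\big),
\qquad t\ge0.
\]
For $d=2$ and fixed $\varepsilon$, evaluating $\widetilde u(t)$ takes $n$ cosines and $\Ot(n)$ operations,
however large $t$ is.
\end{remark}

\section{Multigrid method for the first $k$ eigenpairs}
In this section we assume (A1)--(A3) and ask for arbitrary accuracy. The method of
\cite{HHXYY} corrects $k$ vectors by linear solves. We correct the coarse space itself,
and its locality allows all basis vectors to share a few solves.

Put $\sigma=3C_0k^{2/d}\ge3\lambda_k$. A \emph{cycle} is any procedure, such as a multigrid
iteration, that halves the energy norm error of a linear system with matrix $A+\sigma M$.
Let $H$ be the largest power of two with $C_0H\sqrt{2\sigma}\le1/2$, so that $H\le1/2$ and
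$c\le Hk^{1/d}\le C$. Suppose first that $H\ge h$. For an integer $\ell\ge1$ define
\[
f(t)=\sum_{\ell/2\le j\le\ell}\binom\ell jt^j(1-t)^{\ell-j},\qquad
F=f\big(\sigma(A+\sigma M)^{-1}M\big),
\]
and
\begin{equation}\label{eq:E}
B=(I-\cR_H)F,\qquad E=\sum_{j=0}^{\ell-1}B^j\Phi_H .
\end{equation}
This series is modeled on the iterative reconstruction of band-limited functions \cite{FG}.

\begin{lemma}\label{lem:correct}
The singular values of $E$ lie in $[1,2]$. Every $u$ in the span of the first $k$
eigenvectors satisfies
\[
\|u-E\Phi_H^Tu\|\le Ce^{-\ell/8}\|u\| .
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, $f(t)$ is a binomial tail probability. The inequalities of Markov and
Hoeffding give $0\le f(t)\le\min\{1,2t\}$, and $1-f(t)\le e^{-\ell/8}$ for $t\ge3/4$. With
$t=\sigma/(\lambda+\sigma)$ we have $\lambda f(t)^2\le2\sigma$, so $\|Fv\|_A\le\sqrt{2\sigma}\|v\|$.
By \eqref{eq:wap}, $\|B\|\le1/2$. Thus $\|E\|\le2$, and $\Phi_H^TE=I$ gives the lower bound on the
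singular values. From $\cR_H=(I-B)-(I-\cR_H)(I-F)$ we obtain
\[
u-E\Phi_H^Tu=B^\ell u+\sum_{j=0}^{\ell-1}B^j(I-\cR_H)(I-F)u .
\]
Since $t\ge3/4$ for $\lambda\le\lambda_k$, we have $\|(I-F)u\|_M\le e^{-\ell/8}\|u\|_M$, and the estimate
follows.
\end{proof}

\begin{algorithm}\label{alg:low} {\bf Corrected coarse space method}\\
Given a tolerance $\delta'$, put $\ell=\lceil8\log(1/\delta')\rceil$ and do the following three steps.
\begin{enumerate}
\item By probing, compute a matrix $\widehat E$ with locally supported columns and
$\|\widehat E-E\|\le\delta'$. If $H<h$, take instead $\widehat E=I$ and $H=h$.
\item Assemble $A_c=\widehat E^TA\widehat E$ and $M_c=\widehat E^TM\widehat E$.
\item Use Algorithm \ref{alg:main} to diagonalize $M_c^{-1/2}A_cM_c^{-1/2}$ with error $\delta'$.
Let $\widetilde\lambda_1\le\dots\le\widetilde\lambda_k$ be the smallest values, and $V_k$ the matrix of their vectors.
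\end{enumerate}
The output is $\widetilde\Lambda={\rm diag}(\widetilde\lambda_i)$ and the factored matrix
$U=\widehat EM_c^{-1/2}V_k$.
\end{algorithm}

\begin{theorem}\label{thm:low}
Assume {\rm(A1)--(A3)} with $d\ge2$, and let $1\le k\le n$ and $0<\delta\le1/2$. For
$\delta'=c(\delta/n)^C$ with suitable constants, Algorithm \ref{alg:low} uses $\Ot(1)$ cycles and
$\Ot(n+k^{3-2/d})$ further operations, and its output satisfies
\[
U^TMU=I,\qquad\max_{i\le k}|\widetilde\lambda_i-\lambda_i|\le\delta,\qquad\|AU-MU\widetilde\Lambda\|\le\delta .
\]
The matrix $U$ is stored in $\Ot(n+k^{2-1/d})$ numbers and is applied with accuracy $\delta$ in
$\Ot(n+k^{2-1/d})$ operations.
\end{theorem}
\begin{proof}
In both cases of Step 1 we have $H^{-d}\le Ck$. In the first case, Lemma \ref{lem:decay} shows
that conjugation by $W$ leaves $\sigma(A+\sigma M)^{-1}M$ bounded by a constant. The same holds for
$\cR_H$, since $W$ varies by a bounded factor on each cube. The sum of powers in \eqref{eq:E}
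therefore satisfies the probing hypothesis with $\Gamma=C^{\ell^2}$. One application of it takes
$O(\ell^2)$ solves. Their errors are amplified by at most $C^{\ell^2}$, so $\Ot(1)$ cycles per solve
suffice. Hence Step 1 uses $\Ot(1)$ cycles and $\Ot(n)$ other operations, and the columns of
$\widehat E$ have supports of diameter $\Ot(H)$. Each row has $\Ot(1)$ nonzero entries, so Step 2
costs $\Ot(n)$.

Place each coarse index at the center of its cube. Then $A_c$ and $M_c$ have reach $\Ot(H)$,
$\|A_c\|\le Ch^{-2}$, and the spectrum of $M_c$ lies in $[c,C]$ by Lemma \ref{lem:correct}.
Replacing $M_c^{-1/2}$ by a polynomial of degree $\Ot(1)$ approximates the matrix of Step 3
within $\delta'/2$ by a symmetric matrix of reach $\Ot(H)$. After multiplication by $ch^2H^2$,
this matrix is $\Ot(1)$-multilevel with finest scale $H$, a single nonzero term and $X_H=I$.
Apply Theorem \ref{thm:engine} with $\varepsilon=ch^2\delta'/2$. Since $m\le1/H$, the setup costs
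$\Ot(H^{2-3d})=\Ot(k^{3-2/d})$, and storage and application cost $\Ot(H^{1-2d})=\Ot(k^{2-1/d})$.
The other two factors of $U$ cost $\Ot(n)$.

On the span of the first $k$ eigenvectors, $\widehat E\Phi_H^T$ differs from the identity by at most
$C\delta'$. The coarse space thus has dimension at least $k$. By the min-max principle, its $i$th
Ritz value lies in $[\lambda_i,\lambda_i+Ch^{-2}\delta']$ for $i\le k$. This is also true if $\widehat E=I$.
The columns $\widetilde u_i$ of $U$ are $M$-orthonormal by construction. Both $\widetilde\lambda_i$ and
$\rho_i=\widetilde u_i^TA\widetilde u_i$ are within $2\delta'$ of the $i$th Ritz value. Expanding the squares
and using Ky Fan's maximum principle for $M^{1/2}A^{-1}M^{1/2}$ gives
\[
\sum_{i=1}^k\frac{\|A\widetilde u_i-\rho_iM\widetilde u_i\|_{A^{-1}}^2}{\rho_i^2}
=\sum_{i=1}^k\Big(\widetilde u_i^TMA^{-1}M\widetilde u_i-\frac1{\rho_i}\Big)
\le\sum_{i=1}^k\Big(\frac1{\lambda_i}-\frac1{\rho_i}\Big)\le\frac{Ck\delta'}{h^2}.
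\]
Since $\|A\|$ and the $\rho_i$ are $O(h^{-2})$, we get $\|AU-MU\widetilde\Lambda\|^2\le Ckh^{-8}\delta'$.
The choice of $\delta'$ completes the proof.
\end{proof}

\begin{remark}
In Proposition \ref{prop:fem}, $A+\sigma M$ is spectrally equivalent to $\sigma I$ plus $h^{-2}$ times
the Dirichlet graph Laplacian of the mesh. The randomized solver of \cite{ST} for diagonally
dominant systems then provides cycles of cost $\Ot(n)$, even without a mesh hierarchy.
With such cycles, all of the first $k\le n^{d/(3d-2)}$ eigenpairs are obtained in factored form
in $\Ot(n)$ operations. The usual discretization error $h^2\lambda_k^2$ stays below the mean
spacing $\lambda_k/k$ only for $k\le Cn^{2/(d+2)}$. This range is covered in every dimension,
because $2/(d+2)\le d/(3d-2)$ is equivalent to $(d-2)^2\ge0$.
\end{remark}

\section{Concluding remarks}
For uniformly elliptic problems on quasi-uniform meshes, sparse coarse spaces with the
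approximation property \eqref{eq:wap} give a complete eigendecomposition, to discretization
accuracy, at the cost of a sparse direct solver up to logarithms. In two dimensions the
resulting transform is nearly linear. The same spaces give the first $k$ eigenpairs, in
factored form and to any residual, from polylogarithmically many fine solves.

These results are asymptotic and are proved in exact arithmetic. The powers of the
logarithms are large, the constants depend on the contrast of the coefficients, and we
have not tested an implementation. We do not know whether a nearly linear transform for
the whole spectrum exists in three dimensions, or whether the setup can be made nearly
linear in two.

\end{document}
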